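# How Far Can Changing the Weights of AdaBoost.M1 Go? The Exact Limit of Direct Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost.M1 and AdaBoost.M1W (SAMME) use a multiclass base learner as it is: they only reweight the examples and add up votes. We ask whether any choice of the weights makes this scheme succeed whenever a perfect vote of base classifiers exists. For $K\ge3$ groups the answer is no, and we determine the exact limit. With error-minimizing decision stumps, the best accuracy that reweighting and an additive output can guarantee is $\varphi(K)/K$, where $\varphi(K)=k+K/2^k$ and $k=\lfloor\log_2K\rfloor$. This is $5/6$ for three groups and about $(1+\log_2K)/K$ in general. The upper bound holds for every reweighting rule and any number of rounds, even if all leaf scores are refitted at the end. A simple algorithm attains it. We also give small learning sets on which reweighting and voting fail with trees of any fixed size.

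## 1 Introduction

Let $\mathcal L=\{(x_1,g_1),\dots,(x_N,g_N)\}$ be a learning set with groups $g_i\in G=\{1,\dots,K\}$. A base learner receives a distribution $D$ on $\mathcal L$ and returns a base classifier $h:X\to G$ with minimal weighted error

$$\epsilon=\sum_i D(i)\,I(h(x_i)\ne g_i).$$

The standard example is the decision stump, which compares one variable with a threshold and assigns a group to each side.

AdaBoost.M1 [8] calls such a learner with a sequence of distributions and takes a weighted vote of the answers. It needs $\epsilon<1/2$, which stumps rarely achieve when there are many groups. Eibl and Pfeiffer [5] wanted to remove this restriction without redesigning the base learner. Their algorithm AdaBoost.M1W changes only the formula for the weights. It is now widely used under the name SAMME [12]. They proved that, as long as the base classifiers beat random guessing by a fixed amount, the true group eventually receives at least a share $1/K$ of the vote. This does not imply that it wins the vote. They continued this line of work in [6].

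Mukherjee and Schapire [11] showed that the weak learning condition of SAMME is too weak and that of AdaBoost.M1 too strong. Their own algorithm reaches zero training error whenever a perfect vote exists, but it passes a cost matrix to the learner. Other solutions change the labels shown to the learner [2], give it lists of candidate groups [1], or replace the single vote by several stages [3, 10].

The known counterexamples [1, 8, 11] concern particular weak learning conditions. In those that rule out boosting, the available base classifiers have no perfect vote. They leave the question behind [5] open:

> Suppose that a perfect vote of stumps exists and that the learner always returns a best stump. Can some rule for the example weights and the voting weights find a good vote?

We allow all such rules, and a more general output. A *direct booster* chooses distributions $D_1,\dots,D_T$ in any way, receives $h_1,\dots,h_T$, and outputs

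$$H(x)=\arg\max_{g\in G}f(x,g),\qquad f(x,g)=\sum_{t=1}^T A_t(h_t(x),g),\tag{1}$$

with arbitrary real matrices $A_t$. A *weighted vote* is the special case $A_t(l,g)=\alpha_tI(l=g)$ with $\alpha_t\ge0$. Formula (1) also allows negative weights and a separate score for every group in every leaf of a stump.

For two groups AdaBoost is a direct booster that reaches zero training error. In this paper we show that the best possible guarantee for $K$ groups is an accuracy of exactly $\varphi(K)/K$, where

$$\varphi(z)=k+z/2^k,\qquad k=\lfloor\log_2z\rfloor,\quad z\ge1 .\tag{2}$$

Since $\log_2K+0.9<\varphi(K)\le\log_2K+1$, direct boosting can be sure of only a logarithmic factor over random guessing (Table 1).

**Table 1.** Best accuracy that a direct booster with stumps can guarantee when a perfect vote exists.

| $K$ | 2 | 3 | 4 | 7 | 10 | 26 | 1000 |
|---|---|---|---|---|---|---|---|
| $\varphi(K)/K$ | 100% | 83.3% | 75% | 53.6% | 42.5% | 21.6% | 1.1% |

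Section 2 derives the value informally, and Section 3 proves it. The learning sets used there are very large. Section 4 therefore gives a second construction, for weighted votes, which has $K(K-1)$ examples and covers larger trees.

## 2 Ad-hoc Derivation of the Limit

A direct booster can always separate two groups, by putting all the weight on them and running AdaBoost. It has no control over what the resulting function does on the other groups.

Suppose that $m$ groups already have scores, which divide the learning set into $m$ regions. A new group $c$ can copy the score of an old group $a$ and add a tiny multiple of a function that separates $c$ from $a$. This splits the region of $a$. Group $a$ loses none of its correct examples, and $c$ gains all its examples in that region. On average over $a$, this is a fraction $1/m$ of group $c$.

If $m$ new groups do this with different parents, the accuracies within the groups increase by a total of 1. So doubling the number of groups adds one group's worth of correct examples. This suggests

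$$\varphi(1)=1,\qquad\varphi(2z)=\varphi(z)+1.\tag{3}$$

The function (2) satisfies (3). It is also continuous, increasing and concave. Fig. 1 shows the resulting algorithm. The simulation of a tree of binary decisions by scores of very different sizes is known from Daniely, Sabato and Shalev-Shwartz [4].

---

**Input:** learning set $\mathcal L$, with the groups numbered by decreasing size.

**Initialization:** $f(x,1)=0$. Only group 1 is active, and $H$ maximizes over the active groups.

**For** $m=1,2,4,\dots$ **while** $m<K$:

- Give the new groups $c=m+1,\dots,\min(2m,K)$ distinct parents $a(c)\le m$. Among the $m$ cyclic shifts of one such assignment, take the one with the most examples that belong to a new group $c$ and satisfy $H(x_i)=a(c)$.
- For each new group $c$ in turn:
  - Run two-class AdaBoost on the groups $c$ and $a(c)$, to get a function $\psi$ that is positive on $c$ and negative on $a(c)$. Add a small constant, keeping these signs, so that $\psi(x_i)\ne0$ for all $i$.
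  - Set $f(x,c)=f(x,a(c))+\lambda\psi(x)$ with a sufficiently small $\lambda>0$, and activate $c$.

**Output:** $H(x)=\arg\max_gf(x,g)$.

**Fig. 1.** A direct booster with the optimal guarantee.

---

Why should one not do better? Imagine that every example carries a tournament between the groups. The true group wins all its matches, and the other matches are decided by coins. Counting wins identifies the true group.

Now suppose that each result is multiplied by a random magnitude, and that the magnitudes differ enormously. A linear function of the results is then decided by a single match. If every comparison between two scores is decided by a single match, transitivity forces the classifier to be a decision tree of the kind built in Fig. 1.

Two difficulties remain. A stump could remove a magnitude by thresholding, so we encode each magnitude as a number of binary variables at random positions. We also need a perfect vote to exist, so we add variables that provide one but that the learner never selects.

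## 3 Theoretical Analysis of Direct Boosting

The accuracy of a classifier is the proportion of $\mathcal L$ that it classifies correctly. Ties in (1) are broken by a fixed order of the groups. If several stumps have minimal weighted error, the learner takes one whose variable has the smallest index. Remark 1 below treats other conventions.

**Definition 1.** *A learning set is separable with margin $\gamma>0$ if some weighted vote $f$ of base classifiers, with total weight 1, satisfies $f(x_i,g_i)\ge f(x_i,g)+\gamma$ for all $i$ and all $g\ne g_i$. A class of base classifiers is closed under renaming if it contains $\rho\circ h$ for each of its members $h$ and each map $\rho:G\to G$.*

Stumps and trees of bounded size are closed under renaming.

**Theorem 1.** *Let $K\ge2$.*

*(a) If the base class is closed under renaming and $\mathcal L$ is separable with margin $\gamma$, the algorithm of Fig. 1 has accuracy at least $\varphi(K)/K$. It calls the learner $O(K\gamma^{-2}\ln(2N))$ times.*

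*(b) For every $\eta>0$ there is a learning set with binary variables and $K$ groups of equal size, separable by stumps, on which every direct booster using stumps has accuracy at most $\varphi(K)/K+\eta$.*

In (b) one learning set defeats all direct boosters, including those that know it completely.

We need two lemmas. The first says that many terms with random signs dominate a few terms of the same kind, whatever their distribution.

**Lemma 1.** *For every integer $r\ge1$ and all $\delta,\beta>0$ there is a positive integer $M=M(r,\delta,\beta)$ with the following property. Let $Z_1,\dots,Z_{r+M}$ be exchangeable real random variables, and let $W$ be a real random variable. Let $\theta_{r+1},\dots,\theta_{r+M}$ be independent fair signs, independent of $(Z,W)$. Then*

$$P\Big(\sum_{m\le r}|Z_m|>\delta\,\Big|W+\sum_{m>r}\theta_mZ_m\Big|\Big)\le\beta .$$

*Proof.* Let $z=\max_{m\le r}|Z_m|$, and fix an integer $n\ge1$. Among any $M+1$ numbers, at most $n$ have the property that fewer than $n$ of the others are at least as large. Apply this to $|Z_m|,|Z_{r+1}|,\dots,|Z_{r+M}|$ for each $m\le r$. By exchangeability, except with probability $rn/(M+1)$ there are $n$ indices $m>r$ with $|Z_m|\ge z$.

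Condition on $Z$, on $W$, and on all signs except those at $n$ such indices. If $z=0$, the event in the lemma cannot occur. Otherwise it requires $W+\sum_{m>r}\theta_mZ_m$ to lie in an interval of length $2rz/\delta$.

The Littlewood–Offord inequality of Erdős [7] states that a sum of $n$ numbers of absolute value at least $z$, with independent fair signs, lies in a given open interval of length $2z$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. The total probability is therefore at most

$$\frac{rn}{M+1}+\frac{r/\delta+2}{\sqrt n}.$$

Choose first $n$ and then $M$ large enough. □

The second lemma describes the tournament. Let $E$ be the set of ordered pairs $e=(a,b)$ of different groups. A sign $s_e$ *favours* $a$ if $s_e=1$, and $b$ if $s_e=-1$. Let $P_c$ be the distribution on sign vectors in which every coordinate involving $c$ favours $c$ and the other coordinates are independent fair signs.

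**Lemma 2.** *Let $E'\subseteq E$, and let a linear order of $G$ be given for every $s\in\{\pm1\}^{E'}$. Suppose that, for all $a\ne b$, the comparison of $a$ with $b$ depends on at most one coordinate of $s$. Let $C$ be the set of groups that come first for at least one $s$. Then*

$$\sum_{c\in G}P_c(c\text{ comes first})\le\varphi(|C|).$$

*Proof.* We use induction on $|C|$. For $|C|=1$ both sides equal 1. Let $|C|\ge2$.

(i) For different $a,b\in C$ the comparison is not constant, because each of them sometimes comes first. Colour the edge $ab$ with the coordinate that decides it. No triangle has three different colours, since three different coordinates could be set to produce a cycle.

(ii) Some colour occurs at every vertex of $C$. This is a known property of such colourings (see [9]), and we include the argument.

Let $C'\subseteq C$ be a largest set that is connected in a single colour $e$, and suppose that $v\in C\setminus C'$. By maximality no edge from $v$ to $C'$ has colour $e$. If $ab$ is an edge of colour $e$ in $C'$, then $va$ and $vb$ have the same colour by (i). By connectivity all edges from $v$ to $C'$ have one colour. Then $C'\cup\{v\}$ is connected in that colour, a contradiction. So $C'=C$.

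(iii) Every $c\in C$ therefore loses a comparison for one of the two values of $s_e$. Hence $C$ is the disjoint union of two nonempty sets $C_+$ and $C_-$, the groups that can come first when $s_e=1$ and when $s_e=-1$.

Fixing $s_e=1$ gives an instance of the lemma on $E'\setminus\{e\}$. Let $q_c\le1$ be the probabilities in this instance. By induction $\sum_{c\in C_+}q_c\le\varphi(|C_+|)$. For $c\in C_+$,

$$P_c(c\text{ comes first})=P_c(s_e=1)\,q_c .$$

The factor $P_c(s_e=1)$ is 1 for the first group of the pair $e$ and at most $1/2$ for all other groups. So $C_+$ contributes at most $(1+\varphi(|C_+|))/2$. The same argument applies to $C_-$. By concavity and (3), the total is at most

$$1+\frac{\varphi(|C_+|)+\varphi(|C_-|)}2\le1+\varphi(|C|/2)=\varphi(|C|).\qquad\square$$

*Proof of Theorem 1(a).* (i) We first check that two groups $c$ and $a$ can be separated. Let $D$ be supported on their examples, and let $\bar g_i$ be the member of $\{c,a\}$ other than $g_i$. Averaging over the separating vote gives a base classifier $h$ with

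$$\sum_iD(i)\big(I(h(x_i)=g_i)-I(h(x_i)=\bar g_i)\big)\ge\gamma .$$

Rename all outputs outside $\{c,a\}$ to $c$, or rename them all to $a$. The average weighted error of these two classifiers is at most $(1-\gamma)/2$.

So the answer $h_t$ of the learner has error at most $(1-\gamma)/2$, and so has the two-class rule $2I(h_t(x)=c)-1$. The exponential loss bound for AdaBoost [8] is $e^{-\gamma^2T/2}$ after $T$ rounds. As soon as this is below $1/N$, we have the required function $\psi$. If a rule has zero error, we use it alone. All scores in Fig. 1 are thus of the form (1), and AdaBoost is run $K-1$ times.

(ii) We keep the largest active score unique at every $x_i$. To do so, choose $\lambda\max_i|\psi(x_i)|$ smaller than every gap between the largest and the second largest active score. For the first insertion any $\lambda>0$ will do.

Activating $c$ then changes $H(x_i)$ exactly when $H(x_i)=a(c)$ and $\psi(x_i)>0$, and changes it to $c$. No correct example becomes wrong. Every example of group $c$ in the region of $a(c)$ becomes correct.

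(iii) Let $p_1\ge\dots\ge p_K$ be the proportions of the groups. The parents in one stage are distinct, so each parent's region is unchanged until it is split. Over the $m$ cyclic shifts, each new group meets each region once. The best shift therefore adds at least $\sum_{c\text{ new}}p_c/m$ to the accuracy.

The final accuracy is at least $\sum_cp_cw_c$, where $w_1=1$ and $w_c=2^{-j}$ for $2^j<c\le2^{j+1}$. Both sequences are nonincreasing, and $\sum_{c\le K}w_c=\varphi(K)$. Chebyshev's sum inequality gives $\sum_cp_cw_c\ge\varphi(K)/K$. □

*Proof of Theorem 1(b).* (i) We begin with the form of the examples. An example is a matrix of signs with $J$ rows, where $J$ is fixed in step (iv). Row $j$ contains the variables $\tau_{j,e}$ for $e\in E$ and $\sigma_{j,g}$ for $g\in G$. All $\tau$-variables are numbered before the $\sigma$-variables.

An example of group $c$ is built from a vector $s\in\{\pm1\}^E$ in which all coordinates involving $c$ favour $c$. It has exactly one key row. Each other row is a flat row or an $e$-row for some $e\in E$.

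- In a *flat row* all entries are equal.
- In an *$e$-row*, $\tau_{j,e}=s_e$, and all other entries, including the $\sigma$-entries, equal $-s_e$.
- In the *key row*, $\tau_{j,e}=s_e$ for all $e$, while $\sigma_{j,c}=1$ and $\sigma_{j,g}=-1$ for $g\ne c$.

(ii) Every set of such examples is separable. For all $j$ and all $g,b\in G$, give one vote to the stump "predict $g$ if $\sigma_{j,g}=1$, and $b$ otherwise". In a row other than the key row all $\sigma$-entries agree, so this row gives $K$ votes to every group. The key row gives $2K-1$ votes to the true group and $K-1$ to each other group.

(iii) The learner never uses a $\sigma$-variable. Let $e=(a,b)$. In every row either $\tau_{j,e}=s_e$, or $\tau_{j,e}$ equals all the $\sigma$-entries. Hence for all $j$ and $g$,

$$\tau_{j,e}\ge\sigma_{j,g}\ \text{ on group }a,\qquad\tau_{j,e}\le\sigma_{j,g}\ \text{ on group }b.\tag{4}$$

Consider the stump "predict $a$ if $\sigma_{j,g}=1$, and $b$ otherwise". By (4), the same stump on $\tau_{j,e}$ is correct wherever the first one is. Its weighted error is no larger, whatever $D$ is, and its variable has a smaller index.

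So every $h_t$ is constant or depends on one $\tau$-variable. Consequently all scores $f(\cdot,g)$ of a direct booster are affine functions of $\tau$.

(iv) We now choose the layout of the rows. Put $\delta=1/(4|E|)$. Choose an integer $\Lambda$ and then $\beta>0$ such that

$$\frac{|E|(|E|+1)}{\Lambda}\le\frac\eta{K^2},\qquad(1+|E|\Lambda)\beta\le\frac\eta{K^2}.\tag{5}$$

Using Lemma 1, define recursively

$$M_l=M(1+M_1+\dots+M_{l-1},\ \delta/2,\ \beta),\qquad l=1,\dots,\Lambda,$$

and let $r=1+|E|\sum_lM_l$. Take a set of positions consisting of the following disjoint parts:

- a position 0;
- a block $B_{e,l}$ of size $M_l$ for each $e\in E$ and $l\le\Lambda$;
- a block $B_*$ of size $M(r,\delta,\beta)$.

Let $J$ be the total number of positions. A layout $\omega$ consists of a bijection $\pi$ from positions to rows, a sign $\theta_m$ for each position $m$, and a level $l_e\in\{1,\dots,\Lambda\}$ for each $e$. We choose all of these uniformly and independently. Row $\pi(m)$ is

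- the key row, if $m=0$;
- an $e$-row, if $m\in B_{e,l_e}$ and $\theta_m=1$;
- the flat row with entries $\theta_m$, if $m\in B_*$;
- the flat row with entries 1, in all other cases.

The learning set contains one example for each group $c$, each $s$ in the support of $P_c$, and each layout $\omega$. Repetitions are kept. Note that the rules in (i) define the $\tau$-part $\tau(\omega,s)$ for every $s\in\{\pm1\}^E$, without reference to $c$.

(v) Fix an affine function $F(\tau)=u_0+\sum_{j,e}u_{j,e}\tau_{j,e}$. We claim that, with probability at least $1-2\eta/K^2$ over $\omega$, the sign of $F(\tau(\omega,s))$ depends on at most one coordinate of $s$.

Put

$$Y_m=\sum_eu_{\pi(m),e},\qquad X_{m,e}=2u_{\pi(m),e}-Y_m .$$

At position $m$, a flat row contributes $\pm Y_m$ to $F$, and an $e$-row contributes $s_eX_{m,e}$. The key row contributes $\sum_es_e(X_{0,e}+Y_0)/2$. Define

$$S_*=u_0+\sum_{m\in B_*}\theta_mY_m,\qquad S_{e,l}=\sum_{m\in B_{e,l}}\frac{1+\theta_m}2X_{m,e}.$$

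These numbers depend only on $\pi$ and $\theta$. For every $s$,

$$F(\tau(\omega,s))=S_*+\sum_es_eS_{e,l_e}+R(s),\qquad|R(s)|\le|E|\sum_{m\notin B_*}|Y_m|+\sum_e|X_{0,e}|.\tag{6}$$

Since $\pi$ is uniform, the sequence $(Y_m)_m$ is exchangeable, and so is $(X_{m,e})_m$ for each $e$. Apply Lemma 1 to $Z_m=Y_m$ with $W=u_0$. For each $e$ and $l$, apply it also to $Z_m=X_{m,e}/2$ with $W=\sum_{m\in B_{e,l}}X_{m,e}/2$. Except with probability $(1+|E|\Lambda)\beta$, we get

$$\sum_{m\notin B_*}|Y_m|\le\delta|S_*|,\qquad|X_{0,e}|+\sum_{l'<l}\ \sum_{m\in B_{e,l'}}|X_{m,e}|\le\delta|S_{e,l}|\quad\text{for all }e,l.\tag{7}$$

Fix $\pi$ and $\theta$ satisfying (7). Then $|S_{e,l}|\le\delta|S_{e,l+1}|$ for all $l<\Lambda$.

Call two numbers $y,z\ge0$ *close* if $y>\delta z$ and $z>\delta y$. For given $z$ and $e$, at most two levels make $|S_{e,l}|$ close to $z$. Indeed, two such levels $l$ and $l'\ge l+2$ would give

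$$\delta z<|S_{e,l}|\le\delta^2|S_{e,l'}|<\delta z.$$

The levels are independent and uniform. So, except with probability $|E|(|E|+1)/\Lambda$, no two of the $|E|+1$ numbers $|S_*|$ and $|S_{e,l_e}|$ are close.

In that case let $S$ be the largest of them. The others sum to at most $|E|\delta S=S/4$. By (6) and (7), $|R(s)|\le2|E|\delta S=S/2$. If $S>0$, the largest term determines the sign of $F$ for every $s$, and this term involves at most one coordinate. If $S=0$, then $F$ vanishes for every $s$. With (5) this proves the claim.

(vi) Let $H$ be any output of a direct booster. By (iii) we may apply (v) to the fewer than $K^2/2$ functions $f(\cdot,a)-f(\cdot,b)$ with $a<b$. For all but a fraction $\eta$ of the layouts, the ranking of the groups by their scores, with ties broken by the fixed order, satisfies the assumption of Lemma 2. The accuracy of $H$ is therefore

$$\mathbb E_\omega\Big[\frac1K\sum_{c}P_c\big(H(\tau(\omega,s))=c\big)\Big]\le\frac{\varphi(K)}K+\eta .$$

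The learning set was chosen without reference to $H$, so this holds for all outputs. □

**Remark 1.** If all example weights are positive, as in AdaBoost.M1 and AdaBoost.M1W with reweighting, part (b) holds however the learner breaks ties. The $\tau$-stump in step (iii) is then strictly better, because $\mathcal L$ contains examples of group $a$ in which row $j$ is an $e$-row.

**Remark 2.** Step (iii) holds for every $D$, so resampling is covered. For the same reason we may regard $\mathcal L$ as a noise-free population and train on a sample from it. The test accuracy is then at most $\varphi(K)/K+\eta$ for every sample size.

**Remark 3.** Both restrictions on the booster are needed. With a nonadditive output, one can separate every pair of groups as in part (a) and predict the group that wins all its comparisons, as in pairwise classification [10]. With relabeling, one can minimize a cost matrix $Q$ by giving $(x_i,g)$ the weight $\max_lQ(i,l)-Q(i,g)$, and then run the algorithm of [11]. Either change gives zero training error on every separable learning set.

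**Remark 4.** Pairwise linear classifiers are known to be more expressive than a maximum of $K$ linear scores [4]. Our proof gives the exact gap. On a finite set whose groups are pairwise linearly separable, steps (ii) and (iii) of part (a) produce $K$ affine scores with accuracy at least $\varphi(K)/K$. No larger value can be guaranteed, since in the $\tau$-data the function $\sum_j(\tau_{j,(a,b)}-\tau_{j,(b,a)})$ separates $a$ from $b$.

## 4 Small Learning Sets and Larger Trees

The number $J$ above depends only on $K$ and $\eta$, but it is enormous, and the margin of the vote in step (ii) is correspondingly small. For weighted votes, which include the outputs of AdaBoost.M1 and AdaBoost.M1W, failure already occurs on small sets and is not confined to stumps.

**Theorem 2.** *Let $L\ge2$ and $K\ge2L$. There is a learning set with $N=K(K-1)$ examples and at most $K^{L+2}$ binary variables, separable by stumps with margin $1/N$, with the following property. Suppose that each $h_t$ minimizes the weighted error among the trees with at most $L$ leaves, for some strictly positive $D_t$. Then every weighted vote of the $h_t$ has training error at least*

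$$\frac12-\frac{12(L-1)}{K-1}.$$

*Proof.* (i) The examples are the ordered pairs $(c,a)$ with $c\ne a$, and $(c,a)$ belongs to group $c$. The variables are the indicators of the single examples and of the sets

$$A(a,C,P)=P\cup\{(c,a):c\notin C\}.$$

Here $C\subseteq G$ has $L$ elements, $a\in C$, and $P$ consists of two examples of group $a$.

For every example and every $b\in G$, take the stump that gives this example its true group and gives all other examples the group $b$. The uniform vote of these $NK$ stumps has margin $1/N$.

(ii) We determine the optimal trees. We may assume that each node asks whether the example lies in one of the sets above. Call the leaf reached by answering "no" throughout the *default leaf*, and let $b$ be its group.

Every other leaf lies inside one of the sets, so it contains at most two examples of any one group. The correct examples outside group $b$ are thus contained in $L-1$ disjoint pairs $P_1,\dots,P_{L-1}$, where $P_j$ lies in a group $a_j\ne b$. Incomplete or missing pairs can be filled up, because each group has at least $2(L-1)$ examples.

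Choose $C\supseteq\{b,a_1,\dots,a_{L-1}\}$ of size $L$. Consider the decision list that tests the sets $A(a_j,C,P_j)$ in turn, predicts $a_j$ at the first "yes", and predicts $b$ otherwise. It is correct on group $b$ and on all the $P_j$.

Since the weights are positive, an optimal tree must therefore have $2(L-1)$ correct examples outside group $b$, two in each of $L-1$ nondefault leaves. A tested set contains at most one pair of examples from a common group, so each "yes" branch off the default path is a single leaf. Hence every optimal tree is a decision list whose tests have the form $A(a,C,P)$ and predict $a$. These groups $a$ differ from the default group. The sets $C$ may vary from test to test.

(iii) Fix a weighted vote $f$ of such lists. We use the following total weights:

- $V_a$, of the lists with default group $a$;
- $U_a$, of the lists with a test that predicts $a$;
- $y(c,a)$, of the lists in which $(c,a)$ belongs to one of the pairs $P$;
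- $z(c,a)$, of the lists whose first test predicting $a$ has $c\in C$.

Apart from the lists counted in $y(c,a)$, the example $(c,a)$ can pass only tests that predict $a$. Therefore

$$f((c,a),c)\le V_c+y(c,a),\qquad f((c,a),a)\ge V_a+U_a-y(c,a)-z(c,a).\tag{8}$$

Call $(c,a)$ *regular* if $y(c,a)\le U_c/4$ and $z(c,a)\le U_a/4$. We have

$$\sum_{a\ne c}y(c,a)\le2(L-1)U_c,\qquad\sum_{c\ne a}z(c,a)\le(L-1)U_a .$$

So at most $12(L-1)K$ examples are not regular.

(iv) If $(c,a)$ is regular and correctly classified, (8) gives

$$V_c+\tfrac12U_c\ge V_a+\tfrac34U_a .$$

Suppose that $(a,c)$ is also regular and correct. Then the same inequality holds with $a$ and $c$ exchanged. One of the two is strict, because ties are broken by a fixed order. Adding them gives $U_a+U_c<0$, which is impossible.

So each of the $N/2$ couples $\{(c,a),(a,c)\}$ contains an error or an example that is not regular. There are thus at least $N/2-12(L-1)K$ errors. □

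## 5 Conclusion and Future Work

Eibl and Pfeiffer asked for a multiclass boosting method that keeps the base learner and changes only the weights. We have determined what such a method can guarantee with stumps. Even if a perfect vote exists, the learner is exact and the leaf scores are refitted freely, the guaranteed accuracy is $\varphi(K)/K$ and no more. To do better, one has to change the labels, the learner or the additive form of the output.

These are worst-case results, so they are compatible with the improvements that [5] observed on benchmark data. They also concern learners that minimize the weighted error, as in [5], and do not cover splitting by an impurity measure.

Two questions remain open. For plain weighted votes of stumps, the exact guarantee lies between $2/K$, obtained by running AdaBoost.M1 on the two largest groups, and $\varphi(K)/K$. For trees with more than two leaves and refitted scores, Theorem 1(a) applies, but we have no matching upper bound.
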